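# Anchor Arrays Without Spurious Local Minima for Time-of-Arrival Localization and Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*— Existing guarantees for gradient-based time-of-arrival (TOA) tracking are local, because the least-squares loss is non-convex. In this work, we ask whether the placement of the anchors alone can rule out spurious local minima. We give two kinds of positive answer. First, let the anchors be the vertices of a regular polygon, a cube, or a similarly balanced array, and let the target lie in the circumscribed ball. We show that the noiseless loss has no other stationary point in that ball. This yields a dynamic regret bound for projected online gradient descent with no condition on the initial point, the target's speed, or the noise. Second, we show that some arrays have no spurious local minimum for any target location at all. Every spherical 3-design in $\mathbb R^n$ has this property if and only if $n\ge4$. In every dimension $n\ge2$, so does every sufficiently fine discretization of a sphere or a ball, such as a regular polygon with enough vertices. Explicit examples mark the limits of these results.**

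## I. Introduction

Locating a target from TOA measurements leads to a least-squares problem in the distances to known anchors. Its solution is the maximum-likelihood (ML) estimate under Gaussian noise, but the loss is non-convex and can have several local minima. Pun and So [1], [2] proved that the loss is strongly convex near the ML estimate and deduced performance bounds for online gradient descent (OGD). These bounds need an accurate initial point, a slow target, and weak noise, and [1] asks whether the last two requirements can be dropped. The analysis of the online Newton method in [3] is also local.

Less is known about the global shape of the loss. The iterative schemes of [4], [5] come with guarantees of convergence to stationary points. The work [6] bounds the number of critical points and gives a condition for global strong convexity that involves the anchors, the source, and the noise. Most other global results change the problem. For the loss in *squared* distances, a global minimizer can be computed directly [7], [8], and [9] identifies regions of target locations for which gradient descent on a suitably weighted version converges globally. Adding dimensions removes the spurious minima of squared-distance losses, both for one source [10] and for networks with all distances measured [11], [12].

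In this work, we keep the ML loss and the dimension fixed, and we use the freedom to place the anchors. *Which anchor arrays leave the TOA loss without spurious local minima?*

Our first contribution concerns targets inside the array. For regular polygons, the cube, the octahedron, and other arrays described by moment conditions, we prove a gradient inequality that holds on the whole circumscribed ball. It gives a regret bound for projected OGD with none of the three requirements above, and so answers the question of [1] in this setting.

Our second contribution concerns arbitrary targets. A centrally symmetric array on the unit sphere of $\mathbb R^n$ has no spurious local minimum for any target once its smallest second moment is at least $1/(2n-4)$, where $n\ge4$. This threshold cannot be lowered below $1/(2n-1)$. In two and three dimensions, even the square and the octahedron fail, but we show that fine enough rotationally spread arrays succeed. We are not aware of an earlier proof that any finite array in dimension $n\ge2$ has this property.

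Section II sets up the problem. Section III states the results on the static loss, which are proved in the Appendix. Section IV derives the regret bound, and Section V gives the counterexamples. Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean norm, and $\mathcal X$ is the closed unit ball of $\mathbb R^n$.

## II. Problem Formulation and Preliminaries

Let $a_1,\ldots,a_m\in\mathbb R^n$ be the anchors and $x_t^\star$ the target location at time $t$. The measurements are $r_i^t=\|x_t^\star-a_i\|+w_i^t$, where $w^t\in\mathbb R^m$ is the noise, and the loss is

$$f_t(x):=\sum_{i=1}^m(\|x-a_i\|-r_i^t)^2. \tag{1}$$

With $\Pi$ denoting the projection onto $\mathcal X$, we study the update

$$x_{t+1}=\Pi\Big(x_t-\frac1{2m}\nabla f_t(x_t)\Big). \tag{2}$$

If $x_t=a_i$, then the $i$th term of the gradient is taken to be zero. Without the projection, (2) is one step of the fixed-point scheme of [4]. Performance is measured by

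$$\operatorname{regret}(T):=\sum_{t=1}^T\Big(f_t(x_t)-\min_xf_t(x)\Big).$$

For the static problem, we call the target $y$ and write $\mathsf E[\phi]:=\frac1m\sum_i\phi(a_i)$ for the average over the anchors. Given $x$, define the following functions of the anchor $a$:

$$d:=\|x-a\|,\quad r:=\|y-a\|,\quad u:=\frac{x-a}{d},\quad q:=\frac rd .$$

We set $u=0$ when $d=0$. The normalized noiseless loss is $F(x):=\mathsf E[(d-r)^2]$. Away from the anchors,

$$\nabla F(x)=2\,\mathsf E[(d-r)u],\qquad \nabla^2F(x)=2(M-cI), \tag{3}$$

where $M:=\mathsf E[quu^T]$ and $c:=\mathsf E[q]-1$. At an anchor, the first formula serves as the definition of $\nabla F$.

A *trap* is a point $x\ne y$, other than an anchor, with $\nabla F(x)=0$ and $\nabla^2F(x)\succeq0$. An array is *benign* if no target $y\in\mathbb R^n$ has a trap. This property is invariant under rigid motions and scaling. The next lemma shows that a benign array has no spurious local minima. Its observation about anchors goes back to [4].

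*Lemma 1:* Every local minimizer $x\neq y$ of $F$ is a trap. At a trap, $c\le1/(n-1)$.

*Proof:* If $x=a_i\ne y$, then the convexity of the norm gives

$$F(x+z)+F(x-z)-2F(x)\le2\|z\|^2-\tfrac4m\|y-a_i\|\|z\|.$$

This is negative for small $z\neq0$, so $x$ is not a local minimizer. Elsewhere $F$ is smooth, and the first claim follows. At a trap, $1+c=\operatorname{tr}M\ge nc$. ∎

Let $\Sigma:=\mathsf E[aa^T]$. We call an array *balanced* if it lies on the unit sphere and all its moments of order one and three vanish. Every centrally symmetric array on the unit sphere is balanced. A balanced array with $\Sigma=I/n$ is known as a *spherical 3-design* [13].

## III. Global Landscape of TOA-Based Static Target Localization

We start with targets inside the array and assume one of the following conditions.

- **(A1)** $n=2$, the anchors lie on the unit circle, $\mathsf E[a]=0$, and $\Sigma=I/2$.
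- **(A2)** The array is balanced and $\Sigma\succeq I/3$.

Condition (A1) covers every regular polygon, including the equilateral triangle. Condition (A2) covers rectangles of aspect ratio at most $\sqrt2$, as well as the cube, octahedron, icosahedron, and dodecahedron.

*Theorem 1:* Suppose that (A1) or (A2) holds. For distinct $x,y\in\mathcal X$, put $A:=1-\|x\|^2$, $B:=1-\|y\|^2$, and $H:=\|x-y\|$. Then,

$$\nabla F(x)^T\Big(x+\frac{9A}{4H^2}(x-y)\Big)\ \ge\ K:=\frac{A^2}4+\frac B2+\frac49F(x). \tag{4}$$

In particular, $y$ is the only stationary point of the problem $\min_{x\in\mathcal X}F(x)$. If $n=3$, then $y$ is also the only local minimizer of $F$ over $\mathbb R^3$.

In the interior of $\mathcal X$, the vector in (4) is a positive multiple of the gradient of $\|x-y\|^2/(1-\|x\|^2)^{4/9}$. This function therefore decreases along the gradient flow of $F$.

Next, we allow the target to be anywhere.

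*Theorem 2:* Let $n\ge4$. Every balanced array with $\lambda_{\min}(\Sigma)\ge1/(2n-4)$ is benign.

Since $1/n\ge1/(2n-4)$ for $n\ge4$, the theorem applies to all spherical 3-designs in these dimensions. For instance, the $2n$ anchors $\pm e_1,\ldots,\pm e_n$ form a benign array. Section V exhibits 3-designs in $\mathbb R^2$ and $\mathbb R^3$ that are not benign. Nevertheless, benign arrays exist in those dimensions too.

*Theorem 3:* Let $\mu$ be a rotation-invariant probability measure on $\mathcal X$ with $\mu(\{0\})=0$. Consider a sequence of arrays in $\mathcal X$ whose empirical distributions converge weakly to $\mu$. Then, all but finitely many of these arrays are benign.

Thus, the regular $m$-gon is benign for all large $m$. Likewise, if anchors are drawn independently and uniformly from a sphere or a ball, then almost surely the first $m$ of them form a benign array for all large $m$. The required number of anchors does not depend on the target, however distant it is.

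Benign arrays also tolerate a small amount of noise.

*Corollary 1:* Let the array be benign and let $x_t^\star$ differ from every anchor. If $\|w^t\|$ is sufficiently small, then the ML estimate is the only local minimizer of $f_t$.

## IV. Dynamic Regret of OGD From an Arbitrary Initial Point

To turn Theorem 1 into a tracking guarantee, we measure errors by

$$D(x,y):=\big(\mathsf E[(\|x-a\|-\|y-a\|)^2]\big)^{1/2}.$$

This is a scaled Euclidean distance between range vectors, so it obeys the triangle inequality. Under (A1) or (A2),

$$\|x-y\|^2/12\le D(x,y)^2\le\|x-y\|^2\quad\text{for }x,y\in\mathcal X. \tag{5}$$

The upper bound is immediate. The lower bound follows from $|d-r|\ge|r^2-d^2|/4$ and $\mathsf E[(r^2-d^2)^2]\ge4(x-y)^T\Sigma(x-y)$.

We first show that a noiseless step contracts $D$ everywhere in the ball. The argument follows the usual route from a gradient inequality to linear convergence (cf. [14]).

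*Proposition 1:* Under the setting of Theorem 1, the point $x^+:=\Pi(x-\frac12\nabla F(x))$ satisfies

$$D(x^+,y)\le(1-K/378)\,D(x,y).$$

*Proof:* Since $\|z-a\|\ge d+u^T(z-x)$ and $r\ge0$, we have

$$F(z)\le F(x)+\nabla F(x)^T(z-x)+\|z-x\|^2 \tag{6}$$

for all $z$. The point $x^+$ minimizes the right-hand side over $\mathcal X$.

Let $V:=\frac49H^2x+A(x-y)$. The point $z=x-V/42$ is a convex combination of $x$, $y$, and $0$, so it lies in $\mathcal X$. By (4), we have $\nabla F(x)^TV\ge\frac49H^2K$. By the Cauchy–Schwarz inequality and (5),

$$\|V\|^2\le H^2\Big(\frac{4H}9+A\Big)^2\le\frac{28}3H^2\Big(\frac{H^2}{27}+\frac{A^2}4\Big)\le\frac{28}3H^2K .$$

Substituting this $z$ into (6) gives $F(x^+)\le F(x)-H^2K/189\le(1-K/189)F(x)$. It remains to take square roots. ∎

Let $\epsilon_t:=\|w^t\|/\sqrt m$ and $v_t:=\|x_{t+1}^\star-x_t^\star\|$, with $v_T:=0$. We bound the regret and the tracking error together through

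$$R_T:=\frac1m\operatorname{regret}(T)+\sum_{t=1}^T\|x_t-x_t^\star\|^2 .$$

*Theorem 4:* Suppose that (A1) or (A2) holds. There is an absolute constant $C$ such that, for every $x_1\in\mathcal X$, every trajectory in $\mathcal X$, and every noise sequence, the method (2) satisfies

$$R_T\le CT^{1/3}\Big(1+\sum_{t=1}^T(v_t+\epsilon_t)\Big)^{2/3}+C\sum_{t=1}^T\epsilon_t^2. \tag{7}$$

If, in addition, $1-\|x_t^\star\|^2\ge\beta>0$ for all $t$, then

$$R_T\le\frac C{\beta^2}\Big(1+\sum_{t=1}^Tv_t^2+\sum_{t=1}^T\epsilon_t^2\Big). \tag{8}$$

*Proof:* Put $D_t:=D(x_t,x_t^\star)$ and $x_{T+1}^\star:=x_T^\star$. Since $\min f_t\ge0$ and $f_t(x_t)\le m(D_t+\epsilon_t)^2$, it follows from (5) that

$$R_T\le14\sum_tD_t^2+2\sum_t\epsilon_t^2 .$$

The noise moves the argument of $\Pi$ in (2) by at most $\frac1m\sum_i|w_i^t|\le\epsilon_t$, and $\Pi$ is non-expansive. Hence, Proposition 1 and the triangle inequality yield

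$$D_{t+1}\le\Big(1-\frac{1-\|x_t^\star\|^2}{756}-\frac{D_t^2}{851}\Big)D_t+\epsilon_t+v_t. \tag{9}$$

This also holds when $x_t=x_t^\star$, because the noiseless step then stays put.

Summing (9) and using $D_1\le2$ gives $\sum_tD_t^3\le851\big(2+\sum_t(\epsilon_t+v_t)\big)$. Hölder's inequality then gives (7).

Under the additional assumption, (9) implies $D_{t+1}\le(1-\beta/756)D_t+\epsilon_t+v_t$. By the triangle inequality in $\mathbb R^T$,

$$\Big(\sum_tD_t^2\Big)^{1/2}\le\frac{756}\beta\Big(4+\sum_t(\epsilon_t+v_t)^2\Big)^{1/2},$$

and (8) follows. ∎

For zero-mean noise of variance $\sigma^2$ and fixed $m$ and $\beta$, the bound (8) gives an expected regret of $O(1+\sum_tv_t^2+T\sigma^2)$. The bound in [1] is $O(1+\sum_tv_t+T\sigma)$. It allows general arrays, but it assumes exact initialization and small $v_t$ and $\sigma$. The passage from contraction to a path-length or squared-path-length bound is familiar from the strongly convex case [15], [16]. The new ingredient here is that the contraction holds on the whole ball.

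## V. Examples

In this section, we construct strict spurious local minima that limit how far the above results can be extended.

*Example 1 (square and octahedron).* For $n=2$, take the anchors $(\pm1,\pm1)$. For $n=3$, take a regular octahedron of circumradius $\sqrt3$ centered at the origin, with two faces orthogonal to $e_1$. In both cases, the anchors form two layers with first coordinates $-1$ and $1$. Within each layer, the remaining coordinates have mean zero and second-moment matrix $I_{n-1}$.

Let $x=-\xi e_1$ and $y=\zeta e_1$. On the two layers,

$$d_{1,2}^2=n-1+(\xi\mp1)^2,\qquad q_{1,2}^2=\frac{n-1+(\zeta\pm1)^2}{d_{1,2}^2}.$$

By (3), the gradient vanishes exactly when

$$(\xi-1)q_1+(\xi+1)q_2=2\xi. \tag{10}$$

The Hessian is diagonal. Its first entry is $2-(n-1)\sum_jq_j/d_j^2$, and the others equal $2-\sum_jq_j(1-1/d_j^2)$.

- For the square, set $\xi=2$. The left-hand side of (10) is below $3.995$ at $\zeta=2.3$ and above $4.13$ at $\zeta=2.4$. At the root in between, $q_1<2.51$ and $q_2<0.55$. The two Hessian entries then exceed $0.68$ and $0.24$.
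- For the octahedron, set $\xi=1.8$. The left-hand side of (10) is below $3.59$ at $\zeta=2.40$ and above $3.61$ at $\zeta=2.42$. At the root, $q_1<2.28$ and $q_2<0.64$. The Hessian entries then exceed $0.14$ and $0.008$.

Neither array is benign, although both are spherical 3-designs after scaling. Together with Theorem 2, this shows that *all spherical 3-designs in $\mathbb R^n$ are benign if and only if $n\ge4$.*

The example also shows why Theorem 4 confines the target. Let the target start at $x$, jump once to $y$, and stay there. With exact initialization and no noise, the unprojected OGD method of [1] never leaves $x$, whatever its step sizes. Its regret is linear in $T$, although the path length is bounded.

*Example 2 (flat boxes).* Let $0<\lambda<1/(2n-1)$ and $\lambda':=(1-\lambda)/(n-1)$, so that $\lambda'>2\lambda$. The $2^n$ anchors $(\pm\sqrt\lambda,\pm\sqrt{\lambda'},\ldots,\pm\sqrt{\lambda'})$ form a balanced array with $\lambda_{\min}(\Sigma)=\lambda$.

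Take $y=\zeta e_1$ and $x=-\xi e_1$ with $|\xi-\zeta|\le1$, and let $\zeta\to\infty$. By symmetry, $\nabla F(x)$ is parallel to $e_1$ and $M$ is diagonal. Since $\frac12\,\partial F/\partial\xi=\xi-\zeta+O(1/\zeta)$, there is a critical point with $\xi=\zeta+O(1/\zeta)$. At this point, identity (12) in the Appendix gives $c=(2\lambda+o(1))/\zeta^2$. On the other hand, $M_{11}\to1$ and $M_{jj}=(\lambda'+o(1))/\zeta^2$ for $j\ge2$. Hence, $\nabla^2F(x)\succ0$ for large $\zeta$. The threshold in Theorem 2 therefore cannot be replaced by any number below $1/(2n-1)$.

## VI. Conclusion and Future Work

This paper shows that anchor placement can remove the spurious local minima of the TOA loss. For common symmetric arrays, this happens inside the circumscribed ball, where projected OGD tracks the target from any starting point. For spherical 3-designs in dimension at least four, and for fine rotationally spread arrays in any dimension, it happens for every target location.

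Several questions remain open. Theorem 3 is proved by compactness and gives no explicit number of anchors, so we do not know the smallest benign array in the plane or in space. The regular tetrahedron and higher-dimensional regular simplices are not covered, because their third moments do not vanish. Finally, the best threshold in Theorem 2 is only located between $1/(2n-1)$ and $1/(2n-4)$.

## References

[1] Y.-M. Pun and A. M.-C. So, "Dynamic regret bound for moving target tracking based on online time-of-arrival measurements," in *Proc. IEEE Conference on Decision and Control*, 2020.

[2] Y.-M. Pun and A. M.-C. So, "Local strong convexity of source localization and error bound for target tracking under time-of-arrival measurements," *IEEE Transactions on Signal Processing*, vol. 70, 2022.

[3] A. Lesage-Landry, J. A. Taylor, and I. Shames, "Second-order online nonconvex optimization," arXiv:2001.10114, 2020.

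[4] A. Beck, M. Teboulle, and Z. Chikishev, "Iterative minimization schemes for solving the single source localization problem," *SIAM Journal on Optimization*, vol. 19, no. 3, 2008.

[5] D. R. Luke, S. Sabach, M. Teboulle, and K. Zatlawey, "A simple globally convergent algorithm for the nonsmooth nonconvex single source localization problem," *Journal of Global Optimization*, vol. 69, 2017.

[6] Y.-M. Pun and A. M.-C. So, "Global strong convexity and characterization of critical points of time-of-arrival-based source localization," *Computational Geometry*, 2024.

[7] A. Beck, P. Stoica, and J. Li, "Exact and approximate solutions of source localization problems," *IEEE Transactions on Signal Processing*, vol. 56, no. 5, 2008.

[8] M. Larsson, V. Larsson, K. Åström, and M. Oskarsson, "Single-source localization as an eigenvalue problem," arXiv:2502.18135, 2025.

[9] B. Fidan, S. Dasgupta, and B. D. O. Anderson, "Guaranteeing practical convergence in algorithms for sensor and source localization," *IEEE Transactions on Signal Processing*, vol. 56, no. 9, 2008.

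[10] J. Sidorenko, L. Doktorski, V. Schatz, N. Scherer-Negenborn, and M. Arens, "Improved time of arrival measurement model for non-convex optimization," arXiv:1801.03266, 2018.

[11] C. Criscitiello, A. D. McRae, Q. Rebjock, and N. Boumal, "Sensor network localization has a benign landscape after low-dimensional relaxation," arXiv:2507.15662, 2025.

[12] L. Yan and H. Zhao, "One extra dimension suffices for the complete-graph squared-stress," arXiv:2610.06531, 2026.

[13] P. Delsarte, J. M. Goethals, and J. J. Seidel, "Spherical codes and designs," *Geometriae Dedicata*, vol. 6, 1977.

[14] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," in *Proc. ECML PKDD*, 2016.

[15] A. Mokhtari, S. Shahrampour, A. Jadbabaie, and A. Ribeiro, "Online optimization in dynamic environments: Improved regret rates for strongly convex problems," in *Proc. IEEE Conference on Decision and Control*, 2016.

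[16] L. Zhang, T. Yang, J. Yi, R. Jin, and Z.-H. Zhou, "Improved dynamic regret for non-degenerate functions," in *Advances in Neural Information Processing Systems*, 2017.

## Appendix

We first collect some identities. Let $x\ne y$, where $x$ is not an anchor. We keep the notation $A,B,H$ even when $x$ or $y$ lies outside $\mathcal X$, and we abbreviate $F=F(x)$ and $\nabla F=\nabla F(x)$. Put

$$h:=y-x,\qquad \Delta:=\|y\|^2-\|x\|^2,\qquad p:=d(d+r),$$

$$\ell:=r^2-d^2=\Delta-2h^Ta=H^2-2h^T(a-x).$$

Then, $q-1=\ell/p$ and $\nabla F=2\,\mathsf E[(q-1)(a-x)]$. Since $2p=(d+r)^2-\ell$, the triangle inequality gives

$$\tau:=\frac{H^2-\ell}{2p}=1-\frac{(d+r)^2-H^2}{2p}\le1. \tag{11}$$

Define $\Phi:=-h^T\nabla F/(2H^2)=-\mathsf E[\ell\tau]/H^2$. Averaging $(q-1)\ell$ yields

$$Q:=\frac1{H^2}\,\mathsf E\Big[\frac{\ell^2}p\Big]=c+2\Phi. \tag{12}$$

Now, suppose that the anchors lie on the unit sphere and $\mathsf E[a]=0$. Let $S:=1+\|x\|^2=\mathsf E[d^2]$ and $G:=2S+\Delta/2$. Since $2rd\le r^2+d^2$,

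$$p\le\bar p:=\frac{3d^2+r^2}2=G-(3x+y)^Ta. \tag{13}$$

Moreover, $d^2=A-2x^T(a-x)$. Multiplying this by $q-1$ and averaging gives the first equality below, and expanding $F$ gives the second:

$$cA-x^T\nabla F=\mathsf E[rd]-S=\frac{A-B-F}2. \tag{14}$$

The following lemma is used for both Theorem 1 and Theorem 2.

*Lemma 2:* If the array is balanced and $\Sigma\succeq\lambda I$ with $\lambda>0$, then for every $b\in\mathbb R$,

$$Q-(2b-b^2)c+2b^2\,\mathsf E[\tau]\ge4\lambda/G.$$

*Proof:* We have $(\ell-bH^2)^2=\ell^2-(2b-b^2)H^2\ell+b^2H^2(H^2-\ell)$. Hence, the left-hand side equals $\mathsf E[(\ell-bH^2)^2/p]/H^2$. As the first and third moments vanish,

$$\mathsf E[(\ell-bH^2)\,h^Ta]=-2h^T\Sigma h,\qquad \mathsf E[p\,(h^Ta)^2]\le\mathsf E[\bar p\,(h^Ta)^2]=G\,h^T\Sigma h.$$

The Cauchy–Schwarz inequality now gives $\mathsf E[(\ell-bH^2)^2/p]\ge4h^T\Sigma h/G\ge4\lambda H^2/G$. ∎

*Proof of Theorem 1:* If $A=0$, then $x^Tu=d/2$ for every anchor, including one with $d=0$. Thus, $x^T\nabla F=\mathsf E[d^2-rd]=(B+F)/2$, and (4) holds.

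Suppose that $A>0$, so that $x$ is not an anchor. By (12) and (14), the left-hand side of (4) equals

$$x^T\nabla F+\frac92A\Phi=A\Big(Q+\frac52\Phi-\frac12\Big)+\frac{B+F}2 .$$

Since $A\le1$ and $\frac12-\frac1{32}>\frac49$, it suffices to prove that

$$Q+\frac52\Phi\ge\frac12+\frac A4-\frac F{32}. \tag{15}$$

Note that $G=4-(3A+B)/2$, which implies

$$\frac1G\ge\frac14+\frac{3A+B}{32}. \tag{16}$$

*Case (A1).* Let $z:=a-x-\ell h/H^2$. Then, $\mathsf E[a^Tz]=1+2h^T\Sigma h/H^2=2$. Since $\|a\|=1$ and $\mathsf E[p]\le G$, the Cauchy–Schwarz inequality gives

$$\frac4G\le\mathsf E\Big[\frac{\|z\|^2}p\Big]=\mathsf E\Big[\frac d{d+r}\Big]+2\Phi+Q .$$

A direct computation using (11) shows that

$$\frac\ell{(d+r)^2}-\frac{\ell\tau}{H^2}=\frac{\ell^2(1-\tau)}{H^2(d+r)^2}\ge0 .$$

As $2d/(d+r)=1-\ell/(d+r)^2$, we obtain $\mathsf E[d/(d+r)]\le(1+\Phi)/2$. Therefore, $Q+\frac52\Phi\ge\frac4G-\frac12\ge\frac12+\frac{3A}8$, which implies (15).

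*Case (A2).* Apply Lemma 2 with $\lambda=b=1/3$ and substitute $c=Q-2\Phi$. This gives

$$Q+\frac52\Phi\ge\frac3G-\frac12\mathsf E[\tau]. \tag{17}$$

For $r>0$, let $u':=(y-a)/r$. We have $-a^Tu=(d^2+A)/(2d)\ge d/2$, and similarly $-a^Tu'\ge r/2$. Hence,

$$(d+r)^2-H^2=rd\,\|u+u'\|^2\ge rd\,(d+r)^2/4 .$$

By (11), we get $1-\tau\ge r(d+r)/8$, which is also true when $r=0$. Averaging and using (14) gives

$$\mathsf E[\tau]\le\frac12+\frac{A+3B+F}{16}.$$

Inserting this and (16) into (17) yields (15). This proves (4).

The anchors do not lie in a hyperplane, so $F>0$ and hence $K>0$. The vector in (4) is a positive multiple of $x-\theta y$ for some $\theta\in[0,1)$. Thus, $\theta y-x$ is a feasible descent direction at $x$, and $x$ is not stationary.

Finally, let $n=3$ and let $x\ne y$ be a local minimizer over $\mathbb R^3$. Lemma 1 gives $c\le1/2$, and (14) gives $(\frac12-c)A=(B+F)/2>0$. Hence, $A>0$ and $x\in\mathcal X$, which contradicts (4). ∎

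*Proof of Theorem 2:* Let $N:=n-2\ge2$ and $\lambda:=1/(2N)$, and suppose that $x$ is a trap. By (12) and Lemma 1, we have $0<c=Q\le1/(N+1)\le1/3$. We derive incompatible bounds on

$$\Gamma:=S-\frac1{Nc}.$$

*Step 1: An upper bound from the Hessian.* Put $\delta:=cA$, so that $\mathsf E[rd]=S+\delta$ by (14). Stationarity means that $x=\mathsf E[ru]$. By the Cauchy–Schwarz inequality, $\|x\|^4\le(S+\delta)\,x^TMx$. Thus, the largest eigenvalue of $M$ is at least $\|x\|^2/(S+\delta)$. The other $n-1$ eigenvalues are at least $c$, and $\operatorname{tr}M=1+c$. It follows that $Nc\le(1+\delta)/(S+\delta)$. In particular, $1+\delta>0$ and

$$\frac1{Nc}\ge1+\frac{\|x\|^2}{1+\delta}\ge S-c\|x\|^2(1-\|x\|^2)\ge S-\frac c4 .$$

Therefore,

$$\Gamma\le\frac1{4(N+1)}\le\frac1{12}. \tag{18}$$

*Step 2: A lower bound on $\Delta$.* Lemma 2 with $b=c/(c+2)$ and $\tau\le1$ gives $2c/(c+2)\ge2/(NG)$. Equivalently, $NG\ge1+2/c$. This shows that $NG\ge7$ and $\Gamma\ge\frac1{2N}-\frac\Delta4$. Together with (18), we obtain

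$$\frac\Delta4>\frac1{4(N+1)}. \tag{19}$$

Let $s:=\Delta/G>0$. By the Cauchy–Schwarz inequality, $cH^2\ge(\mathsf E[\ell])^2/\mathsf E[p]\ge\Delta^2/G$. Also, $H^2\le2\|x\|^2+2\|y\|^2\le2G+\Delta$. Hence, $s^2/(2+s)\le c\le1/3$, which forces $s\le1$.

*Step 3: A lower bound on $\Gamma$.* Let $\alpha:=4s/3$ and $\phi:=\alpha-(2\lambda/G)\,h^T\Sigma^{-1}a$. Using the vanishing moments, the bound $\lambda\Sigma^{-1}\preceq I$, and the identity $h^T(3x+y)=2\Delta-H^2$, we compute

$$\mathsf E[\ell\phi]=\alpha\Delta+\frac{4\lambda H^2}G,\qquad \mathsf E[\bar p\phi^2]\le G\alpha^2+\frac{4\lambda H^2}G+\frac{4\alpha\lambda}G(2\Delta-H^2).$$

Since $\ell^2/p\ge2\ell\phi-\bar p\phi^2$, it follows that

$$cH^2\ge\frac{2(1+\alpha)}{NG}H^2+\alpha\Delta\Big(\frac23-\frac4{NG}\Big).$$

The last term is non-negative because $NG\ge7$. Thus, $1/(Nc)\le G/(2+2\alpha)$. As $S=G/2-\Delta/4$, this gives

$$\Gamma\ge\frac\Delta4\cdot\frac{5-4s}{3+4s}.$$

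If $s\le1/4$, then $\Gamma\ge\Delta/4$, which contradicts (18) and (19). Otherwise, $1/4<s\le1$. Since $\Delta/4=sS/(2-s)\ge s/(2-s)$, we then have

$$\Gamma\ge\frac{s(5-4s)}{(2-s)(3+4s)}=\frac17+\frac{6(1-s)(4s-1)}{7(2-s)(3+4s)}\ge\frac17 .$$

This also contradicts (18). ∎

*Proof of Theorem 3:* Suppose the contrary. After passing to a subsequence, the $k$th array has a trap $x_k$ for some target $y_k$. Let $\mathsf E_k$ denote the average over this array and $\mathsf E_\mu$ the integral against $\mu$. The measure $\mu$ is a mixture of uniform measures on spheres. Hence, it is invariant under reflections, gives zero mass to every hyperplane, and satisfies $\mathsf E_\mu[a]=0$ and $\mathsf E_\mu[aa^T]=\lambda I$ for some $\lambda>0$. By (12) and Lemma 1, each trap has $0\le c=Q\le1$.

*Step 1: The traps and targets stay bounded.* Suppose that $\|x_k\|+\|y_k\|\to\infty$ along a subsequence. Since $\mathsf E_k[q]\le2$, we must have $\|x_k\|\to\infty$ with $\|y_k\|/\|x_k\|$ bounded. Then, $q=\|y_k\|/\|x_k\|+o(1)$ uniformly in $a$. For a unit vector $v\perp x_k$, the Hessian condition gives

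$$c\le\mathsf E_k[q\,(v^Ta)^2/d^2].$$

Thus, $c\to0$, so that $q\to1$ uniformly and $c\le(\lambda+o(1))/\|x_k\|^2$. However, $p=(2+o(1))\|x_k\|^2$, and $\mathsf E_k[\ell^2]$ is at least the variance of $\ell$, which is $(4\lambda+o(1))H^2$. By (12), we get $c\ge(2\lambda+o(1))/\|x_k\|^2$, a contradiction.

We may therefore assume that $x_k\to x$, $y_k\to y$, and $\nu_k:=(y_k-x_k)/\|y_k-x_k\|\to\nu$.

*Step 2: The limits are distinct.* Stationarity gives

$$\mathsf E_k\Big[\frac{r-d}{\|y_k-x_k\|}\,\nu_k^Tu\Big]=0 .$$

The integrand is bounded by $1$ in absolute value. If $x=y$, then it converges to $(\nu^T(x-a))^2/\|x-a\|^2$, uniformly on compact sets that avoid $x$. Since $\mu$ has no atoms, this limit must have zero integral against $\mu$. That is impossible, as it vanishes only on a hyperplane.

*Step 3: Passing to the limit.* From now on, $d,r,u,q$ refer to the distinct limit points $x,y$. By the same convergence argument, $\mathsf E_\mu[(d-r)u]=0$. For a unit vector $v$, the Hessian condition says that the non-negative function $q(1-(v^Tu)^2)$ has average at most $1$ over each array. Multiplying by a continuous cutoff that vanishes near $x$, letting $k\to\infty$, and then removing the cutoff gives

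$$\mathsf E_\mu[q(1-(v^Tu)^2)]\le1. \tag{20}$$

Summing (20) over an orthonormal basis shows that $q$ is integrable. With $c:=\mathsf E_\mu[q]-1$, stationarity becomes

$$\mathsf E_\mu[qa]=cx. \tag{21}$$

*Step 4: The points $0,x,y$ are collinear.* If $y\notin\operatorname{span}\{x\}$, choose $v\perp x$ with $v^Ty>0$. Reflection in $v^\perp$ preserves $\mu$ and $d$, and it strictly increases $r$ at points with $v^Ta>0$. Hence, $\mathsf E_\mu[q\,v^Ta]<0$, contrary to (21). We may thus write $x=\xi e_1$ and $y=\zeta e_1$ with $\xi>0$ and $\zeta\ne\xi$. Let $a^{(j)}$ denote the $j$th coordinate of $a$.

*Step 5: The case $\zeta\ge0$.* Let $g_z(a):=(z-a^{(1)})/\|ze_1-a\|$. Then, $d-r=\int_\zeta^\xi g_z\,\mathrm dz$ and $e_1^Tu=g_\xi$, so stationarity gives

$$\int_\zeta^\xi\mathsf E_\mu[g_zg_\xi]\,\mathrm dz=0 .$$

Take a point $a$ off the first axis with $a^{(1)}>0$, and let $a'$ be its reflection in $e_1^\perp$. For every $z>0$, we have $g_z(a')>|g_z(a)|$. Pairing $a$ with $a'$ shows that $\mathsf E_\mu[g_zg_\xi]>0$ for all $z>0$, a contradiction.

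*Step 6: The case $\zeta<0$.* Rotate $a$ through an angle $\theta$ in the first two coordinates. Along each resulting circle,

$$\frac{\partial}{\partial\theta}\big(qa^{(2)}\big)=qa^{(1)}+\zeta\,\frac{(a^{(2)})^2}{rd}-\xi\,\frac{q\,(a^{(2)})^2}{d^2}.$$

The circle through $x$ has measure zero, since otherwise $q$ would not be integrable. On every other circle, $qa^{(2)}$ is Lipschitz and periodic, so its derivative averages to zero. Each term on the right is bounded by a constant multiple of $q$, because $|a^{(2)}|\le\min\{d,r\}$. Integrating against $\mu$ and using (21), we obtain

$$\mathsf E_\mu\Big[\frac{q\,(a^{(2)})^2}{d^2}\Big]=c+\frac\zeta\xi\,\mathsf E_\mu\Big[\frac{(a^{(2)})^2}{rd}\Big]<c .$$

This contradicts (20) with $v=e_2$. ∎

*Proof of Corollary 1:* Write $y=x_t^\star$. A benign array does not lie in a hyperplane, since the mirror image of a target off that hyperplane would be a trap. Hence, $\nabla^2F(y)=2\,\mathsf E[uu^T]\succ0$, and $f_t$ is strongly convex on a fixed ball around $y$ for all sufficiently small noise (cf. [1]).

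Consider local minimizers of $f_t$ along a sequence of noise vectors tending to zero. The measured ranges stay bounded away from zero, so the proof of Lemma 1 applies to them. It shows that these minimizers satisfy $\frac1m\sum_ir_i^t/\|x-a_i\|\le n/(n-1)$, which keeps them away from the anchors. Stationarity keeps them bounded. Any limit point other than $y$ would then be a trap, so they converge to $y$.

Thus, for sufficiently small noise, all local minimizers lie in the ball of strong convexity, and there is only one. ∎
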